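# Recovering Belief Hierarchies from One Play of a Large Bayesian Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical work on games usually separates preferences from beliefs by assuming that the beliefs are at least partly correct. We show that in a large network game, random variation in prices can replace this assumption. Each player makes one binary choice. Payoff parameters are heterogeneous, the type space is arbitrary, and play need only be rationalizable. When prices vary widely and the strategic neighborhoods are large and locally tree-like, one play yields a uniformly consistent estimator of the joint distribution of payoff parameters and beliefs of all orders. With neighborhoods of size $d$, a number of players polynomial in $d$, and suitably randomized prices, each moment in a determining family is estimated with error $O(1/d)$. This order cannot be improved in general. For smooth beliefs and moderate interactions, independent prices attain it. Recovery is impossible when the neighborhoods are bounded, and it can fail when they are large but overlap.

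## 1. Introduction

A person who declines to buy a network good may care little about her peers, or she may expect few of them to buy it. In the second case, she may think that they dislike the good, or that they are pessimistic about their own peers. Empirical models usually choose among these explanations by assuming rational expectations. The main alternative, advocated by Manski (2004), is to measure expectations in surveys.

Kojevnikov and Song (2023) ask what can be done when the researcher observes one play of a large game and the players hold different priors. Building on Kalai (2004), they bound each player's hindsight regret and obtain moment inequalities for the payoff parameters. With neighborhoods of size $d$, the inequalities have slack of order $d^{-1/2}$. They regard consistent estimation of the beliefs as out of reach. Their method also needs each prior to agree with the truth on events that the player considers very likely. With continuously distributed shocks, this condition implies that her beliefs about her neighbors are correct (see Remark 1).

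This paper shows that both preferences and beliefs can be recovered from one play, with no assumption that any belief is correct. The object recovered is the population distribution of payoff parameters and entire belief hierarchies. A hierarchy describes what a player believes about a randomly chosen neighbor, what she believes that neighbor believes about his neighbors, and so on. Beliefs may depend arbitrarily on identities and on the network. Types may be correlated, and the network may have been formed on the basis of them. Identification comes from a publicly observed price that is randomly assigned and has wide support.

We obtain three results. First, on locally tree-like networks the distribution can be estimated consistently, uniformly over all type spaces and all rationalizable play (Theorem 1). If the researcher designs the prices, each moment in a determining family is estimated with error $O(1/d)$ from polynomially many players. With independent prices, our general bound requires exponentially many. Second, when beliefs are smooth and interactions are moderate, polynomially many players suffice with independent prices as well (Theorem 2). Third, the order $1/d$ is optimal, and some restriction on the overlap of neighborhoods is necessary (Theorem 3).

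The idea is as follows. A player's willingness to pay is linear in the share of neighbors whom she expects to adopt. Her own price reveals powers of this quantity, on average over players. Varying the mix of prices among her neighbors turns these powers into products of her expectations. She knows that her neighbors respond to prices in the same way, so the argument can be repeated inside her beliefs, one step further out in the network for each order. The idiosyncratic neighborhoods that prevent the pooling of players are thus the source of identification.

The closest econometric work concerns games with non-equilibrium beliefs. Aradillas-Lopez and Tamer (2008) study the identification of payoffs under finitely many rounds of rationalizability. Aguirregabiria and Magesan (2020) identify payoffs and beliefs from exclusion restrictions when beliefs are unbiased at some states. Aguirregabiria and Xie (2016) and Xie (2022) give related results for static games. These papers use many plays of a small game, and the beliefs they study concern the opponents' actions. Kneeland (2015) identifies orders of rationality by observing each subject in several ring games. We know of no earlier estimator of a distribution on the universal type space from one binary choice per player.

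In game theory, Dekel, Fudenberg and Morris (2006) and Bergemann, Morris and Takahashi (2017) show that distinct hierarchies behave differently in some specially constructed game. Here the game is the standard binary model of social interactions, and only its prices vary.

Several of our tools are familiar. Dominant actions are used for identification by Tamer (2003). Integration over a price follows Lewbel (2000), and recovering a distribution from linear indices follows the random coefficient literature (Ichimura and Thompson, 1998). Our price designs are nested versions of two-stage randomization (Hudgens and Halloran, 2008), and the concentration of neighborhood averages is Kalai's (2004) argument. Our moments are analogues of the tree densities of Grebík and Rocha (2022). Lemma 1 adapts their Stone–Weierstrass argument, and Lemma 2 is related to the universal approximation theorem for graph neural networks of Böker et al. (2023).

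Section 2 introduces the game and presents the estimators and their error bounds. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in the Appendices.

## 2. A Large Bayesian Game with Unrestricted Beliefs

### 2.1. The Setup

There are $n$ players on an undirected graph without loops. The strategic neighborhood $N(i)$ of player $i$ is her set of neighbors, and its size $n(i)$ satisfies $2\le d\le n(i)\le D$. Let $W_{ij}=1\{j\in N(i)\}/n(i)$. Each player chooses whether to adopt ($y_i=1$) or not ($y_i=0$). Her gain from adopting is
$$
\eta_i+\phi_i\sum_jW_{ij}y_j-X_i. \tag{1}
$$
The payoff parameters $(\eta_i,\phi_i)$ are private and lie in $\Theta=[0,1]\times\Phi$, where $\Phi$ is a known compact subset of $\mathbb R\setminus\{0\}$. Put $\bar\phi=\max_{\phi\in\Phi}|\phi|$, $b=\bar\phi+2$ and $B=b+1$. The price $X_i$ lies in $[-B,B]$, and all prices are public. The sum of the first two terms in (1) lies in $(-b,b)$, so a player with $|X_i|\ge b$ has a dominant action.

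A type of player $i$ is a pair $t=(\eta,s)\in[0,1]\times S_i$, where $S_i$ is a standard Borel space. The *state* $s$ determines, measurably, her coefficient $\phi_i(s)$ and her belief $Q_{ij}(\cdot\mid s)$ about the type of each neighbor $j$. The state may contain a copy of $\eta$. Since (1) is linear, only these marginal beliefs matter. We call the collection $(S_i,\phi_i,Q_{ij})$ a *type space*. It is unrestricted and unknown to the researcher.

The solution concept is interim correlated rationalizability (Dekel, Fudenberg and Morris, 2007), which takes the following form here.

**Definition 1.** Given the prices, let $R_i^0(t)=\{0,1\}$. Let $R_i^{h+1}(\eta,s)$ consist of the actions that are optimal when each $y_j$ in (1) is replaced by some
$$
q_j\in\big[\,Q_{ij}(R_j^h=\{1\}\mid s),\ Q_{ij}(1\in R_j^h\mid s)\,\big].
$$
An action is *rationalizable* for $t$ if it belongs to $R_i^h(t)$ for every $h$.

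**Assumption 1** (*Exogenous Prices*). The network, the type space and the realized types $t_i=(\eta_i,s_i)$ are fixed before the prices are drawn. The researcher knows the law of the prices.

All expectations below are conditional on these fixed objects. Thus prices carry no information about types, although players understand that prices affect actions.

**Assumption 2** (*One Rationalizable Play*). The researcher observes the network, the prices, and one action $Y_i$ for each player, which is rationalizable for $t_i$.

This covers every Bayesian equilibrium. The selection among rationalizable actions may depend on all the prices and on further randomness.

**Remark 1.** Kojevnikov and Song (2023) require, for some $\rho>0$, that subjective and objective conditional probabilities agree on each event concerning the neighbors' types whose subjective probability is at least $1-\rho$. They then also agree on events of subjective probability at most $\rho$. Suppose that some neighbor's shock is subjectively continuous. Its quantiles cut every event into finitely many pieces of the latter kind, so the two probabilities agree on all events concerning the neighbors' types. We impose no condition of this sort.

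### 2.2. Belief Hierarchies and Tree Moments

Write $\Delta(\cdot)$ for the probability measures with the weak topology. Let $T_0=\Theta$ and $T_{k+1}=\Theta\times\Delta(T_k)$. The inverse limit $T$ is compact and metrizable, and it is naturally homeomorphic to $\Theta\times\Delta(T)$ (Mertens and Zamir, 1985). We write its elements as $(\eta,\phi,Q)$. For a function $f$ on $T$, $Qf$ denotes the function $(\eta,\phi,Q)\mapsto\int f\,dQ$.

Each type of player $i$ has a hierarchy in $T$, defined order by order through
$$
\tau_i(\eta,s)=\Big(\eta,\ \phi_i(s),\ \sum_jW_{ij}\,Q_{ij}(\cdot\mid s)\circ\tau_j^{-1}\Big).
$$
The last entry is her belief about the hierarchy of a randomly chosen neighbor. Our target is
$$
P_n=\frac1n\sum_i\delta_{\tau_i(t_i)}\in\Delta(T).
$$

**Definition 2.** A *pattern* $H$ is a finite rooted tree with an integer exponent $r_v\ge0$ at each vertex. If the root has exponent $r$ and its children are the roots of $H_1,\dots,H_m$, the *tree moment* of $H$ is the function
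$$
M_H=\eta^r\prod_{l=1}^m(\phi\,QM_{H_l}).
$$
The *order* $|H|$ is the number of edges plus $\sum_vr_v$.

For example, a single edge with zero exponents gives $\phi$. The moments $\phi Q\eta$ and $(\phi Q\eta)^2$ describe the level and dispersion of beliefs about the neighbors' tastes. The moment $\phi Q(\phi Q\eta)$ describes second-order expectations.

**Lemma 1.** *The linear span of the tree moments is dense in $C(T)$.*

It therefore suffices to estimate the numbers $P_nM_H=\int M_H\,dP_n$. Every estimate below is truncated to the range of $M_H$.

### 2.3. Inference on Belief Hierarchies

#### 2.3.1. Moment Equalities from Price Schemes

A *price law* is a distribution function on $[-B,B]$ that has a bounded density and is a polynomial on $[-b,b]$. A *scheme* is a rule for drawing prices on a rooted tree. Each scheme $\sigma$ has a *response* $a_\sigma:T\to[0,1]$.

A scheme of depth $0$ is a price law $F$ that is constant on $[-b,b]$. It gives the root a dominant action, and its response is the constant $F(0)$.

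A scheme of depth $h+1$ is a finite mixture of pairs $(F,\sigma)$, where $F$ is a price law and $\sigma$ has depth $h$. We draw a pair, draw the root's price from $F$, and apply $\sigma$ independently at each child. The response is the corresponding mixture of the functions
$$
a_{(F,\sigma)}=F(\eta+\phi\,Qa_\sigma).
$$
It is the adoption probability that would obtain if neighborhoods were infinite.

**Lemma 2.** *For every pattern $H$ of height at most $k$, there are finitely many schemes $\sigma$ of depth $k+1$ and known constants $\alpha_\sigma$ such that $M_H=\sum_\sigma\alpha_\sigma a_\sigma$ on $T$.*

To illustrate, let $F_*(u)=1/2+u/(2B)$ be the uniform law, and let $\sigma_0,\sigma_1$ be schemes of depth $0$ with responses $0$ and $1$. Then $\phi=2B(a_{(F_*,\sigma_1)}-a_{(F_*,\sigma_0)})$.

Fix $k$. The *ball* of player $i$ is the set of players within distance $k+1$ of her. She is *tree-like* if the non-backtracking walks of length at most $k+1$ from her have distinct endpoints. A scheme of depth $k+1$ can then be applied to her ball. Let $\kappa_k$ be the fraction of players who are not tree-like.

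**Lemma 3.** *For each tree-like player $i$, there are $\{0,1\}$-valued functions $\underline y_i,\overline y_i$ of the prices in her ball with the following properties.*

*(i) If $|X_j|\ge b$ for all $j$ at distance $k+1$ from $i$, then $\underline y_i\le Y_i\le\overline y_i$.*

*(ii) If the prices in the ball follow a scheme $\sigma$ of depth $k+1$, then $\mathsf E\underline y_i$ and $\mathsf E\overline y_i$ are within $C/d$ of $a_\sigma(\tau_i(t_i))$, where $C$ depends only on $\sigma$ and $\Phi$.*

#### 2.3.2. Estimation

Fix a finite set of patterns of height at most $k$, and collect their schemes from Lemma 2. We estimate $P_nM_H$ by $\hat M_H=\sum_\sigma\alpha_\sigma\hat a_\sigma$, where $\hat a_\sigma$ is constructed in one of two ways.

*A. Designed Prices.* For each scheme, draw $d^2$ players uniformly with replacement. Keep a draw if the player is tree-like and her ball meets the ball of no other draw, for any scheme. Apply the schemes independently to the balls of the kept draws, and set the other prices arbitrarily. Let $\hat a_\sigma$ be $d^{-2}$ times the number of kept draws for $\sigma$ who adopt.

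*B. Independent Prices.* Suppose that the prices are i.i.d. uniform on $[-B,B]$. Let $\Lambda_{\sigma,i}$ be the likelihood ratio of the prices in the ball of $i$ under $\sigma$ relative to the uniform law. Let $\hat a_\sigma=n^{-1}\sum_iY_i\Lambda_{\sigma,i}$, where the sum is over tree-like players.

#### 2.3.3. Uniform Error Bounds

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. With designed prices,*
$$
\mathsf E|\hat M_H-P_nM_H|\le C\Big(\frac1d+\kappa_k+\frac{D^{2k+4}}n\Big).
$$
*With independent prices,*
$$
\mathsf E|\hat M_H-P_nM_H|\le C\Big(\frac1d+\kappa_k\Big)+\frac{\exp(CD^{k+1})}{\sqrt n}.
$$
*The constant $C$ depends only on $\Phi$, $k$ and the set of patterns.*

The bounds are uniform over type spaces, realized types and selection rules. By Markov's inequality, they give confidence intervals that are valid in finite samples. The proof uses only $k+2$ rounds of Definition 1. On a $d$-regular network of girth greater than $2k+2$ with $n\ge d^{2k+5}$, the error with designed prices is $O(1/d)$.

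### 2.4. Independent Prices with Polynomially Many Players

The second bound in Theorem 1 relies on players whose balls happen to have unusual prices. In a typical large neighborhood, the distribution of prices departs from uniformity only by order $d^{-1/2}$. We now show that these small fluctuations suffice when beliefs are smooth.

**Assumption 3** (*Smooth Beliefs and Moderate Interactions*). For all $i$, $j\in N(i)$ and $s$,
$$
Q_{ij}(d\eta,ds'\mid s)=f_{ij}(\eta\mid s,s')\,d\eta\,Q_{ij}(ds'\mid s).
$$
The density $f_{ij}$ is jointly measurable, vanishes for $\eta\notin[0,1]$, and is infinitely differentiable in $\eta\in\mathbb R$. Its $h$-th derivative is bounded by a constant $L_h$ for each $h\ge0$, and $\gamma:=\bar\phi L_0<1$.

The last condition is the usual contraction condition for network games (see, e.g., Xu, 2018). Beliefs may still be far from the truth and may differ across all pairs of players.

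Let $U$ be the unique continuous function on $T$ satisfying
$$
U=\eta+\phi\,Q\Big(\frac12+\frac U{2B}\Big). \tag{2}
$$
It exists by contraction and takes values in $(-b,b)$. It is the willingness to pay when prices are uniform in every neighborhood. Define $M_H^U$ as in Definition 2, with $U$ in place of $\eta$. By (2),
$$
\eta=U-\tfrac12\phi Q1-\tfrac1{2B}\phi QU.
$$
Substituting this at every vertex expresses $M_H$ as a known linear combination of moments $M^U_{H'}$, where each $H'$ has at most $|H|$ edges.

We estimate $P_nM^U_{H'}$ as follows. For each vertex $v$ of $H'$, with $m_v$ children, choose a smooth function $g_v$ with compact support in $(-B,B)$ such that $g_v^{(m_v)}(u)=u^{r_v}$ on $[-b,b]$. Set
$$
\hat m_{H'}=\frac1n\sum_\iota Y_{\iota(\mathrm{root})}\prod_v2B\,g_v'(X_{\iota(v)}), \tag{3}
$$
where $\iota$ runs over the embeddings of $H'$ as an induced subgraph of the network. Let $\tilde M_H$ be the linear combination of the $\hat m_{H'}$ that corresponds to $M_H$.

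Let $\omega d$ be the largest number of common neighbors of two distinct players. Then $\omega\ge1/d$, with equality when the network has no four-cycles.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $D\le C_0d$, and that the prices are i.i.d. uniform on $[-B,B]$. Then, for every pattern $H$,*
$$
\mathsf E|\tilde M_H-P_nM_H|\le C\Big(\omega+\frac{d^{|H|}}{\sqrt n}\Big),
$$
*where $C$ depends only on $H$, $\Phi$, $C_0$ and $(L_h)$.*

This theorem allows triangles and other short cycles. Either theorem yields the whole distribution.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold along a sequence of networks with $d\to\infty$ and $D=n^{o(1)}$. Suppose also that either*

*(i) $\kappa_k\to0$ for every $k$, and the researcher designs the prices, or*

*(ii) the conditions of Theorem 2 hold with fixed constants, and $\omega\to0$.*

*Then there is an estimator $\hat P_n$ whose expected distance from $P_n$, in a metric for weak convergence on $\Delta(T)$, tends to zero uniformly over the admissible type spaces, realized types and selection rules.*

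## 3. Limits to Inference

We now show that the error $1/d$ cannot be reduced, and that large neighborhoods alone are not enough.

**Theorem 3.** *Fix any network and any law of the prices. Consider the worst-case expected absolute error of an arbitrary estimator of $P_nM_H$, over type spaces, realized types and pure strategy Bayesian equilibria.*

*(i) For $M_H=(\phi Q\eta)^2$, this error is at least $c/D$.*

*(ii) There is a pattern $H$ such that this error is at least $c$ whenever every component of the network is a complete bipartite graph.*

*Here $c>0$ and the pattern in (ii) depend only on $\Phi$. If $\bar\phi<1$, both statements remain true under Assumption 3, for a suitable sequence $(L_h)$.*

By Theorem 1 and part (i), the minimax error for $(\phi Q\eta)^2$ is of exact order $1/d$ on large $d$-regular networks of girth at least five. In the networks of part (ii), all neighbors of a player share one neighborhood. No number of players then permits consistent estimation, even with designed prices.

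Some condition on the range of prices is also necessary. Suppose that $\Phi$ contains $\phi>0$ and $\phi/2$, and that all prices exceed $\phi$. A type with parameters $(0,\phi)$ then never adopts. A player with coefficient $\phi/2$ behaves exactly like a player with coefficient $\phi$ who moves half of her belief to such a type.

## 4. Conclusion

One play of a large network game can reveal the joint distribution of preferences and belief hierarchies. This requires no common prior, equilibrium, independence of types or accuracy of beliefs.

The results have several limitations. First, they need linear payoffs, bounded shocks, and an exogenous price wide enough to create dominant actions. The method of Kojevnikov and Song (2023) needs none of these, so the two sets of assumptions are not nested. Second, we do not settle the case of substantial but incomplete overlap between neighborhoods, which includes random geometric graphs. Third, the constants grow quickly with the order of the moment, and we do not claim that the dependence on $n$ is optimal.

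## Appendices

### A. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** Let $\mathcal A$ be the closed span of the tree moments. It is an algebra, because joining two patterns at their roots multiplies their moments. It contains $1$, $\eta$ and $\phi$, and hence all of $C(T_0)$, including $1/\phi$. It is closed under the bounded operator $f\mapsto\phi Qf$, and therefore under $f\mapsto Qf$.

Suppose that $\mathcal A\supset C(T_k)$. The functions $\eta$, $\phi$ and $Qf$, $f\in C(T_k)$, separate the points of $T_{k+1}$. By the Stone–Weierstrass theorem, $\mathcal A\supset C(T_{k+1})$. Finally, $\bigcup_kC(T_k)$ is dense in $C(T)$. ∎

**Proof of Lemma 2.** Let $\mathcal C_k$ be the set of responses of schemes of depth $k$. It is convex and contains $0$. We first show that for every integer $p\ge0$,
$$
a\in\operatorname{span}\mathcal C_k\quad\Longrightarrow\quad(\eta+\phi Qa)^p\in\operatorname{span}\mathcal C_{k+1}. \tag{A.1}
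$$
Take $L$ large and then $\varepsilon>0$ small. The functions $\frac12+\varepsilon Lu$ and $\frac12+\varepsilon(Lu+u^p)$ are increasing on $[-b,b]$ with values in $(0,1)$, so they extend to price laws. Their difference is $\varepsilon u^p$. This proves (A.1) for $a\in\mathcal C_k$.

The span of $\mathcal C_k$ equals its affine hull. By convexity, each of its elements is $(1-\lambda)a'+\lambda a''$ for some $a',a''\in\mathcal C_k$ and $\lambda\in\mathbb R$. The power in (A.1) is a polynomial of degree at most $p$ in $\lambda$. By Lagrange interpolation, it is a linear combination of its values at $p+1$ points of $[0,1]$. This proves (A.1).

We now use induction on $k$. Let $H$ have root exponent $r$ and subpatterns $H_1,\dots,H_m$, where $m=0$ if $k=0$. Each $M_{H_l}$ is in $\operatorname{span}\mathcal C_k$. By (A.1),
$$
\Big(\eta+\sum_{l=1}^mz_l\,\phi QM_{H_l}\Big)^{r+m}\in\operatorname{span}\mathcal C_{k+1}\qquad\text{for all }z\in\mathbb R^m.
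$$
By interpolation, every coefficient of this polynomial in $z$ lies in the same space. The coefficient of $z_1\cdots z_m$ is $\frac{(r+m)!}{r!}M_H$. ∎

**Proof of Lemma 3.** Root the ball at $i$. We define bounds for every player $j$ in the ball and every type $t=(\eta,s)$, working inward. At distance $k+1$, let $\underline y_j(t)=\overline y_j(t)=1\{X_j<0\}$.

A player $j$ at distance at most $k$ has no neighbors other than her children and, if $j\ne i$, her parent. For a child $l$, let $\underline q_l$ and $\overline q_l$ be the integrals of $\underline y_l$ and $\overline y_l$ under $Q_{jl}(\cdot\mid s)$. For the parent, let them be $0$ and $1$. Define
$$
\overline u_j(t)=\eta+\sum_lW_{jl}\max\{\phi_j(s)\underline q_l,\ \phi_j(s)\overline q_l\},
$$
and define $\underline u_j(t)$ with the minimum. Put
$$
\overline y_j(t)=1\{\overline u_j(t)\ge X_j\},\qquad\underline y_j(t)=1\{\underline u_j(t)>X_j\}.
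$$
These depend only on the prices in the subtree of $j$. Under the condition in (i), induction shows that for $j$ at distance $h$, every action in $R_j^{k+2-h}(t)$ lies between the two bounds. Taking $j=i$ and $t=t_i$ proves (i).

We prove (ii) for all $j$ and $t$ by the same induction. It is exact for schemes of depth $0$. By linearity, it suffices to consider a pair $(F,\sigma)$ applied at $j$. The parent's weight is at most $1/d$, so Fubini's theorem and the induction hypothesis give
$$
\mathsf E\overline u_j(t)=(\eta+\phi Qa_\sigma)(\tau_j(t))+O(1/d).
$$
The children's terms are independent, so $\operatorname{Var}\overline u_j(t)\le\bar\phi^2/d$. Since $X_j$ is independent of $\overline u_j(t)$, we have $\mathsf E\overline y_j(t)=\mathsf EF(\overline u_j(t))$. As $F$ is a polynomial on $[-b,b]$, a second-order Taylor expansion gives
$$
\mathsf E\overline y_j(t)=a_{(F,\sigma)}(\tau_j(t))+O(1/d).
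$$
The argument for $\underline y_j$ is the same. ∎

**Proof of Theorem 1.** By Lemma 2, it suffices to bound $\mathsf E|\hat a_\sigma-P_na_\sigma|$. A ball contains at most $2D^{k+1}$ players and meets the balls of at most $2D^{2k+2}$ players.

Consider designed prices. Conditional on the draws, Lemma 3 places $\hat a_\sigma$ between $d^{-2}\sum\underline y_i$ and $d^{-2}\sum\overline y_i$, where the sums are over the kept draws for $\sigma$. Each bound has independent summands and standard deviation at most $1/d$. Its mean is within $C/d$ of $d^{-2}\sum a_\sigma(\tau_i(t_i))$.

Each draw is discarded with probability at most $\kappa_k+Cd^2D^{2k+2}/n$. If the discarded draws are restored, the last average has mean $P_na_\sigma$ and standard deviation at most $1/d$. This proves the first bound.

Consider independent prices. We have $0\le\Lambda_{\sigma,i}\le\exp(CD^{k+1})$, and $\Lambda_{\sigma,i}$ vanishes unless the condition in Lemma 3(i) holds. Hence
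$$
\frac1n\sum_i\underline y_i\Lambda_{\sigma,i}\le\hat a_\sigma\le\frac1n\sum_i\overline y_i\Lambda_{\sigma,i}.
$$
By a change of measure and Lemma 3(ii), both bounds have means within $C/d+\kappa_k$ of $P_na_\sigma$. Summands with disjoint balls are independent, so both variances are at most $2D^{2k+2}\exp(2CD^{k+1})/n$. This proves the second bound. ∎

### B. Proofs of Theorem 2 and Corollary 1

Since the estimates are truncated and $\omega\ge1/d$, we may assume that $d$ exceeds any given constant. Put $G_{ij}(u\mid s,s')=\int_{-u}^\infty f_{ij}(\eta\mid s,s')\,d\eta$, and suppress $s,s'$ in $G_{ij}$. Consider the system
$$
V_i(s)=\phi_i(s)\sum_jW_{ij}\int G_{ij}\big(V_j(s')-X_j\big)\,Q_{ij}(ds'\mid s). \tag{B.1}
$$
The right side is a contraction with modulus $\gamma$ on the bounded measurable functions of $(i,s)$. It is infinitely differentiable in $(V,X)$, because the derivatives of $G_{ij}$ are uniformly bounded. Hence there is a unique solution, and it is smooth in the prices by the implicit function theorem.

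Suppose that, at some round of Definition 1, the peer term in (1) for each state is confined to an interval of length at most $L$ containing $V_j(s')$. Each interval for $q_j$ then has length at most $L_0L$. At the next round, the peer terms are confined to intervals of length at most $\gamma L$, which again contain the solution of (B.1). Therefore, except at a tie,
$$
Y_i=1\{\eta_i+V_i(s_i)>X_i\}.
$$

We record some bounds on $W$. Every entry of $W^h$, $h\ge1$, is at most $1/d$. For $i\ne l$, $(W^2)_{il}\le\omega/d$. Hence every entry of $W^3$ is at most $\omega/d+1/d^2\le2\omega/d$, and the same holds for higher powers. The identity $n(i)(W^h)_{il}=n(l)(W^h)_{li}$ bounds the column sums of $W^h$ by $C_0$. With $\beta=(1+\gamma)/2$ and $K=\sum_{h\ge1}\beta^hW^h$, we obtain
$$
K_{il}\le\frac Cd,\qquad\sum_iK_{il}\le C,\qquad(WK)_{il}\le\frac{C\omega}d\quad(i\ne l). \tag{B.2}
$$

For a nonempty list $A$ of players, possibly with repetitions, let $\partial_A$ be the corresponding derivative in the prices. Let $|A|$ be the number of distinct players in $A$, and let $1_A$ be their indicator vector. The norm $\|\cdot\|$ is the supremum over states and prices. Constants may depend on the length of $A$.

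**Claim B.1.** *We have $\|\partial_AV_i\|\le Cd^{1-|A|}(K1_A)_i\le Cd^{-|A|}$. If $A$ has no repetitions and $i\notin A$, then*
$$
\partial_AV_i=-\phi_i\sum_{j\in A}W_{ij}\sum_\pi\int G_{ij}^{(|\pi|+1)}(V_j-X_j)\prod_{J\in\pi}\partial_JV_j\,dQ_{ij}+O(\omega d^{-|A|}), \tag{B.3}
$$
*where $\pi$ runs over the partitions of $A\setminus\{j\}$.*

*Proof.* By the chain rule,
$$
\partial_AG_{ij}(V_j-X_j)=\sum_\pi G_{ij}^{(|\pi|)}(V_j-X_j)\prod_{J\in\pi}(\partial_JV_j-\partial_JX_j),
$$
where $\pi$ here runs over the partitions of the list $A$. The derivative $\partial_JX_j$ is $1$ if $J$ is a single copy of $j$, and $0$ otherwise. Multiply out the products. One term is $G_{ij}'\partial_AV_j$, and we bound the others by induction on the length of $A$.

If $j\in A$, the derivatives of $V_j$ in such a term involve every player in $A$ other than $j$. The term is therefore $O(d^{1-|A|})$. If $j\notin A$, they involve every player in $A$. Applying the first bound of the claim to one factor and the second to the rest, we find that the term is $O(d^{1-|A|}(K1_A)_j)$.

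Thus the vector $v=(\|\partial_AV_i\|)_i$ satisfies
$$
v\le\gamma Wv+Cd^{1-|A|}W(I+K)1_A.
$$
Since $\gamma<\beta$, we have $\sum_{h\ge0}\gamma^hW^{h+1}(I+K)\le CK$ entrywise. Iterating the inequality proves the first assertion.

The sum in (B.3) collects the terms containing the factor $\partial_jX_j$. Any other term with $j\in A$ is $O(d^{-|A|})$ and has weight $W_{ij}\le1/d$. The terms with $j\notin A$ contribute at most $Cd^{1-|A|}(WK1_A)_i$, which is $O(\omega d^{-|A|})$ by (B.2). □

Let $V_i^0(s)=U(\tau_i(\eta,s))-\eta$, which does not depend on $\eta$. By (2), $V^0$ solves (B.1) with each integrand averaged over a uniform $X_j$.

**Claim B.2.** *Uniformly in $i$ and $s$,*
$$
|\mathsf EV_i(s)-V_i^0(s)|+\mathsf E\big(V_i(s)-V_i^0(s)\big)^2\le C/d.
$$

*Proof.* Subtracting the two systems gives
$$
V_i-V_i^0=\phi_i\sum_jW_{ij}\int\big[G_{ij}(V_j-X_j)-G_{ij}(V_j^0-X_j)\big]\,dQ_{ij}+\xi_i.
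$$
Here $\xi_i(s)$ is a $W$-weighted average of bounded, independent, centered variables, so its variance is $O(1/d)$. Let $\delta_2=\sup_{i,s}\|V_i(s)-V_i^0(s)\|_{L^2}$. Minkowski's inequality gives $\delta_2\le\gamma\delta_2+Cd^{-1/2}$, so $\delta_2^2\le C/d$.

By Taylor's formula, the expectation of the bracket is
$$
\mathsf E\big[G_{ij}'(V_j^0-X_j)(V_j-V_j^0)\big]+O(1/d).
$$
By Claim B.1, resampling $X_j$ inside $V_j$ changes this by $O(1/d)$, and the expectation then factorizes. Thus $\delta_1=\sup_{i,s}|\mathsf EV_i(s)-V_i^0(s)|$ satisfies $\delta_1\le\gamma\delta_1+C/d$. □

**Proof of Theorem 2.** Fix a pattern $H'$ with $\ell$ edges. It suffices to show that $\hat m_{H'}$, as an estimator of $P_nM^U_{H'}$, has bias $O(\omega)$ and variance $O(d^{2\ell}/n)$.

*Step 1: The adoption threshold.* Since $\|\partial_iV_i\|\le C/d$, the equation $X_i=\eta_i+V_i(s_i)$ has a unique solution $x_i^*\in(-b,b)$, which is smooth in the other prices. Almost surely, $Y_i=1\{X_i<x_i^*\}$.

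For a nonempty set $J\not\ni i$, the chain rule expresses $\partial_Jx_i^*$ as $\partial_JV_i$ plus terms
$$
(\partial_i^h\partial_{J_0}V_i)\prod_{l=1}^h\partial_{J_l}x_i^*,\qquad h\ge1,
$$
where $J_0\subset J$ and $J_1,\dots,J_h$ partition $J\setminus J_0$. The first factor is $O(d^{-|J_0|-1})$ by Claim B.1. Move the term $(\partial_iV_i)\partial_Jx_i^*$ to the left side. Induction on $|J|$ then gives
$$
\partial_Jx_i^*=\partial_JV_i(s_i)+O(d^{-|J|-1}), \tag{B.4}
$$
with the right side evaluated at $X_i=x_i^*$.

*Step 2: One embedding.* Let $\iota$ be a homomorphism from $H'$ to the network, with the root mapped to $i$. Let $w(\iota)$ be the product of $W_{\iota(u)\iota(v)}$ over the edges from a parent $u$ to a child $v$. Give the root the type $t_i$. Draw the type $(\eta_v,s_v)$ of each child from $Q_{\iota(u)\iota(v)}(\cdot\mid s_u)$, independently given its parent. Write $\mathsf E_\iota$ for expectation over these auxiliary types and $\phi_v$ for their coefficients. By Definition 2,
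$$
P_nM^U_{H'}=\frac1n\sum_\iota w(\iota)\mu(\iota),\qquad\mu(\iota)=\mathsf E_\iota\prod_v\phi_v^{m_v}\big(\eta_v+V^0_{\iota(v)}(s_v)\big)^{r_v}, \tag{B.5}
$$
where the sum is over all homomorphisms.

Now let $\iota$ be an induced embedding. Identify vertices with their images, and let $A$ be the set of non-root vertices. Condition on the prices outside $A\cup\{i\}$. Integrating over $X_i$ and then by parts, we find that the corresponding term in (3) has conditional mean
$$
\int g_i(x_i^*)\prod_{v\in A}g_v'(x_v)\,dx_A=(-1)^\ell\int\partial_A[g_i(x_i^*)]\prod_{v\in A}g_v(x_v)\,dx_A. \tag{B.6}
$$
By (B.4),
$$
\partial_A[g_i(x_i^*)]=\sum_\pi g_i^{(|\pi|)}(x_i^*)\prod_{J\in\pi}\partial_JV_i(s_i)+O(d^{-\ell-1}),
$$
where $\pi$ runs over the partitions of $A$.

Apply (B.3) repeatedly. Each application chooses a member of a block that is adjacent to the current vertex, and partitions the rest of the block. The resulting terms are therefore indexed by the spanning trees of the subgraph induced on $A\cup\{i\}$. That subgraph is itself a tree, so only one term remains. Writing $G_v$ for the function $G$ on the edge into $v$, we obtain
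$$
\partial_A[g_i(x_i^*)]=(-1)^\ell w(\iota)\,g_i^{(m_i)}(x_i^*)\,\mathsf E_\iota\Big[\prod_v\phi_v^{m_v}\prod_{v\in A}G_v^{(m_v+1)}\big(V_v(s_v)-x_v\big)\Big]+O(\omega d^{-\ell}).
$$

Recall that $x_i^*=\eta_i+V_i(s_i)$. Apart from the factor $w(\iota)\le d^{-\ell}$, the main term is an average of functions of $(V_v(s_v))_v$ with bounded first and second derivatives. These values of $V$ are computed with the prices on $A\cup\{i\}$ equal to $(x_A,x_i^*)$. By Claim B.1, computing them instead with independent uniform prices on $A\cup\{i\}$ changes each by $O(1/d)$. We may then average over all the random prices. By Taylor's formula and Claim B.2, replacing $V$ by $V^0$ changes the mean of the main term by $O(d^{-\ell-1})$.

It remains to integrate over $x_A$. Since $G'(u-x)=f(x-u)$, for $|u|\le\bar\phi$ we have
$$
\int G_v^{(m_v+1)}(u-x)g_v(x)\,dx=\int f(\eta)\,g_v^{(m_v)}(\eta+u)\,d\eta=\int f(\eta)(\eta+u)^{r_v}\,d\eta.
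$$
Given the auxiliary states, the $\eta_v$, $v\in A$, are independent with these densities $f$. Hence the mean of (B.6) is $w(\iota)\mu(\iota)+O(\omega d^{-\ell})$.

*Step 3: The bias.* There are at most $nD^\ell$ homomorphisms, so the errors in Step 2 contribute $O(\omega)$ to the mean of (3).

A homomorphism that is not an induced embedding maps two vertices at some distance $h\ge2$ to equal or adjacent players. The number of walks of length $h$ from a player $j$ to $N(j)\cup\{j\}$ is at most
$$
D^h\sum_{l\in N(j)\cup\{j\}}(W^h)_{jl}\le C\omega D^h.
$$
Thus there are at most $C\omega nD^\ell$ such homomorphisms, and they contribute $O(\omega)$ to (B.5). The bias is therefore $O(\omega)$.

*Step 4: The variance.* Write $n\hat m_{H'}=\sum_iY_iZ_i$, where $|Z_i|\le Cd^\ell$. Resample one price $X_l$. Since $l$ belongs to at most $(\ell+1)D^\ell$ embeddings, the $Z_i$ change by at most $Cd^\ell$ in total. For $i\ne l$, Claim B.1 shows that $Y_i$ can change only on the event
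$$
\mathcal E_i=\{|X_i-V_i(s_i)-\eta_i|\le CK_{il}\}.
$$
For $i\ne j$ and fixed other prices, the map $(X_i,X_j)\mapsto(X_i-V_i(s_i),X_j-V_j(s_j))$ differs from the identity by a map with Lipschitz constant $O(1/d)$. Its image therefore has a bounded density. It follows that $\mathsf P(\mathcal E_i)\le CK_{il}$ and $\mathsf P(\mathcal E_i\cap\mathcal E_j)\le CK_{il}K_{jl}$.

By (B.2), the number of actions that change has a bounded second moment. The change in $\sum_iY_iZ_i$ thus has second moment $O(d^{2\ell})$. The Efron–Stein inequality bounds the variance of this sum by half the total of these second moments over $l$. Hence $\operatorname{Var}\hat m_{H'}\le Cd^{2\ell}/n$. ∎

**Proof of Corollary 1.** Enumerate the tree moments as $M_1,M_2,\dots$, each rescaled to have supremum norm one. By Lemma 1, $\sum_j2^{-j}|PM_j-P'M_j|$ metrizes weak convergence on the compact space $\Delta(T)$.

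Let $\hat P_n$ minimize $\sum_j2^{-j}|\hat M_j-PM_j|$, where $\hat M_j$ is the estimate of $P_nM_j$. Its distance from $P_n$ is at most $2\sum_j2^{-j}|\hat M_j-P_nM_j|$. In case (ii), the expectation of each term tends to zero uniformly by Theorem 2. In case (i), let the set of patterns in the design grow slowly enough that the first bound in Theorem 1 tends to zero, and estimate the other moments by zero. Dominated convergence completes the proof. ∎

### C. Proof of Theorem 3

In each part, we give two distributions for the realized types under which the data have the same law. The worst-case error of any estimator is then at least half the difference between the two means of $P_nM_H$.

All states have the same coefficient $\phi\in\Phi$, and all realized shocks equal $1/2$. Let $\Psi$ be a distribution function with a smooth density that is positive on $(0,1)$ and zero elsewhere. Let $\chi_1,\chi_2$ be smooth functions with disjoint compact supports in $(0,1)$ and a common integral $a>0$. Scale them so that
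$$
\Psi_z=\Psi+z_1\chi_1+z_2\chi_2
$$
is a distribution function for all $z\in\mathcal Z=[-1,1]^2$. If $\bar\phi<1$, choose these so that all their densities are bounded by some $L_0<1/\bar\phi$. The type spaces below then satisfy Assumption 3.

A player in the *base state* believes that each neighbor is in the base state and has shock distribution $\Psi$. Given the prices, Brouwer's theorem provides cutoffs satisfying
$$
c_j=X_j-\phi\sum_lW_{jl}\big(1-\Psi(c_l)\big).
$$
Take the lexicographically smallest solution, and let player $j$ in the base state adopt when $\eta>c_j$. Every other state will assign probability only to states defined before it, and will best respond, breaking ties in favor of $0$. This gives a pure strategy Bayesian equilibrium.

*Part (i).* The realized state of player $i$ is a vector $(z_{ij})_{j\in N(i)}$ of points in $\mathcal Z$. She believes that neighbor $j$ is in the base state and has shock distribution $\Psi_{z_{ij}}$. Under the first distribution, $z_{ij}=\pm(1,1)$. Under the second, $z_{ij}=\pm(1,-1)$. In both, the signs are fair and independent across ordered pairs.

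At most one of $\chi_1(c_j)$ and $\chi_2(c_j)$ is nonzero. Given the prices, the array $(\Psi_{z_{ij}}(c_j))$ therefore has the same law in both cases, and so do the actions.

The mean of $\Psi_z$ is $\bar\eta-a(z_1+z_2)$, where $\bar\eta$ is the mean of $\Psi$. The two means of $P_n(\phi Q\eta)^2$ are thus
$$
\phi^2\Big(\bar\eta^2+\frac{4a^2}n\sum_i\frac1{n(i)}\Big)\qquad\text{and}\qquad\phi^2\bar\eta^2.
$$
They differ by at least $4a^2\phi^2/D$.

*Part (ii).* A player in the *middle state* $z\in\mathcal Z$ believes that each neighbor is in the base state and has shock distribution $\Psi_z$. Let $\chi$ be a nonzero smooth function supported in the interior of $\mathcal Z$.

The realized states are $2\times2$ matrices $\vartheta$, with rows $\vartheta_1,\vartheta_2$, in a small cube around zero. A player in state $\vartheta$ believes that each neighbor has a pair $(l,z)\in\{1,2\}\times\mathcal Z$ drawn from the density
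$$
\tfrac18+\vartheta_l\cdot\nabla\chi(z).
$$
That neighbor is in middle state $z$, and his shock distribution is $\Psi_{(1,0)}$ if $l=1$ and $\Psi_{(0,1)}$ if $l=2$.

The resulting hierarchy does not depend on the network. It determines $\vartheta$, because $z\mapsto\Psi_z$ is injective, the two shock densities are linearly independent, and so are $\partial_1\chi$ and $\partial_2\chi$.

Fix the prices and a player $i$. A neighbor $j$ in middle state $z$ has a peer term that depends on $z$ only through $z\cdot\lambda$, where
$$
\lambda=\sum_{j'}W_{jj'}\big(\chi_1(c_{j'}),\chi_2(c_{j'})\big).
$$
In a complete bipartite graph, $\lambda$ is the same for all $j\in N(i)$. The share of adopters that $i$ expects therefore has the form
$$
\sum_{l=1}^2\int h_l(z\cdot\lambda)\big(\tfrac18+\vartheta_l\cdot\nabla\chi(z)\big)\,dz
$$
for bounded functions $h_l$ that do not depend on $\vartheta$. For any vector $v$ orthogonal to $\lambda$, integration along lines parallel to $v$ gives $\int h_l(z\cdot\lambda)\,v\cdot\nabla\chi(z)\,dz=0$. Hence both vectors $\int h_l(z\cdot\lambda)\nabla\chi(z)\,dz$ are multiples of $\lambda$. The action of $i$ thus depends on $\vartheta$ only through $\langle\vartheta,\Xi\rangle$, for a matrix $\Xi$ with $\det\Xi=0$.

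Let $p$ be the uniform density on the cube, and let $\zeta$ be a nonzero smooth function supported in its interior. For small $\varepsilon>0$,
$$
p_\pm=p\pm\varepsilon\Big(\frac{\partial^2\zeta}{\partial\vartheta_{11}\partial\vartheta_{22}}-\frac{\partial^2\zeta}{\partial\vartheta_{12}\partial\vartheta_{21}}\Big)
$$
are probability densities. Their characteristic functions differ by $-2\varepsilon\det(\Xi)\hat\zeta(\Xi)$, where $\hat\zeta$ is the Fourier transform of $\zeta$. This is not identically zero, so $p_+\ne p_-$. It vanishes on every singular matrix, so $\langle\vartheta,\Xi\rangle$ has the same law under both densities whenever $\det\Xi=0$.

Draw the realized states independently from $p_+$, or independently from $p_-$. Given the prices, the actions have the same law in both cases. The two laws of the hierarchy differ, so by Lemma 1 some tree moment has different means under them. Neither this moment nor the difference depends on the network or the prices. ∎
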